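# The minimum majority problem on complete truth tables: a tight integrality gap with exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum majority problem, one is given $A\in\{-1,1\}^{m\times n}$ and seeks non-negative integer weights $\mathbf x$, of least total, with $A\mathbf x\ge\mathbf 1$. If the linear programming relaxation has value $k$, then the integer optimum is $O(k^2\log m)$, and Long showed that this is tight.

We determine the gap for *complete* instances, in which every possible pattern of votes must be decided correctly. The largest possible integer optimum is then $\Theta(k^{3/2})$. Equivalently, every Boolean threshold function with $\ell_1$ margin $\gamma$ has integer weights of total size $O(\gamma^{-3/2})$, and some require $\Omega(\gamma^{-3/2})$. The lower bound survives any constant number of Lovász-Schrijver or Sherali-Adams rounds, and the upper bound is algorithmic.

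## 1 Introduction

An instance of the minimum majority problem is a matrix $A\in\{-1,1\}^{m\times n}$. A solution is a vector $\mathbf x\in(\mathbb Z^+)^n$ with $A\mathbf x\ge\mathbf 1$, and its cost is $\sum_i x_i$. Columns are voters, rows are examples, and an entry records whether a voter is right about an example. One application is to replace a large ensemble of classifiers by a small vote that agrees with it on a training set.

Sampling voters from a fractional solution of value $k$ gives an integer solution of value $O(k^2\log m)$. Long [12] proved a matching integrality gap for every $m\ge k^3$. In particular, no function of $k$ alone bounds the integer optimum.

We ask what happens if the compression must be exact: how large is the gap when the small vote has to agree with the large one on *every* pattern of votes? We call such instances complete. They have $2^{n-1}$ rows, and their optimum is a classical quantity, the least total integer weight of a threshold function [13].

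The standard bound here is $nk$, obtained by multiplying a fractional solution by $n$ and rounding down (compare [20]). In a complete instance, voters of fractional weight less than 1 are irrelevant, so this also gives $k^2$. We know of no better earlier bound, and of no earlier complete instances on which the ratio of the two optima is unbounded.

We show that the correct exponent is $3/2$.

- There are complete instances with fractional value at most $k$ and integer optimum $\Omega(k^{3/2})$ (Theorem 2). On them the ratio of the optima is $\Omega(n)$, so the factor $n$ lost by naive rounding is necessary as a function of $n$.
- Every complete instance with fractional value $k$ has an integer solution of value $O(k^{3/2})$ (Theorem 8). More generally, if at most $h$ fractional weights exceed $h$, then rounding need only increase each weight by a factor $O(h)$ (Theorem 9).
- Given an ensemble with weights written in binary, an equivalent ensemble of size $O(\mathrm{opt}^{3/2})$ can be found in time polynomial in the input length and $\mathrm{opt}$ (Theorem 13).

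The bounds apply to any threshold function $\mathrm{sign}(w_0+\mathbf w\cdot\mathbf a)$ on $\{-1,1\}^n$. Its $\ell_1$ margin $\gamma$ is the largest value of $\min_{\mathbf a}|w_0+\mathbf w\cdot\mathbf a|$ over representations with $|w_0|+\|\mathbf w\|_1=1$. Treating $w_0$ as one more voter, and negating voters of negative weight, gives a complete instance with $k=1/\gamma$.

**Other Related Work.** The worst-case integer weight as a function of $n$ alone is $2^{\Theta(n\log n)}$ [13, 8]. Håstad [9] finds $O(n^2)$-bit weights in polynomial time. Our bounds are instead relative to the margin of the given function.

In game theory, complete instances are the constant-sum weighted majority games. Peleg [16] showed that, for homogeneous games of this kind, the nucleolus is proportional to the minimum integer representation. Kurz [10] reports that the linear program for a weighted voting game gives integral weights for up to seven voters, but not always for eight. Freixas and Kurz [5] proved that games with two types of voters have a coordinatewise minimum integer representation.

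**Techniques.** For the lower bound, we hide inside a complete instance the requirement that any 80% of a list of $10N$ numbers have a positive sum. As in [12], a fractional solution profits from averaging, and makes each number $\Theta(1/N)$. An integer solution must make $\Omega(N)$ of them at least 1. The remaining rows pass this factor $N$ on to the large weights. The requirement is imposed by sums of six rows in which almost everything cancels, a device related to the trades of [19].

For the upper bound, we treat each dyadic scale $b$ of weights separately. It may be that every critical coalition contains, or omits, only $O(b)$ voters of that scale. These voters can then be rounded cheaply. Otherwise, the subset sums of the weights up to $b$ miss a unit interval far from both ends of their range. We show that all but $O(b)$ of those weights are then nearly multiples of one real number. They can be made exact multiples, and after scaling they need no rounding at all.

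This structural statement is an analogue, for real summands, of theorems on dense subset sums of integers [17, 18]. Its proof starts with a greedy growth argument in the tradition of [4, 15]. The passage to exact multiples is a proximity argument of the kind used in [2].

## 2 Preliminaries

As in [12], $\mathbb Z^+$ includes 0, and $\mathrm{opt}(A)$ and $\mathrm{opt}_L(A)$ are the integer and fractional optima. For $S\subseteq[n]$ we write $w(S)=\sum_{i\in S}w_i$.

A *pattern* is an element of $\{-1,1\}^n$. An instance is *complete* if it is feasible and, for every pattern $\mathbf a$, one of $\mathbf a$ and $-\mathbf a$ is a row.

Call $\mathbf w\in\mathbb R^n$ *decisive* if $|\mathbf a\cdot\mathbf w|\ge1$ for every pattern $\mathbf a$. In that case, let $A(\mathbf w)$ be the matrix whose rows are the patterns with $\mathbf a\cdot\mathbf w>0$. If $\mathbf w\ge\mathbf 0$ is decisive, then $A(\mathbf w)$ is complete and $\mathbf w$ is a fractional solution of it. Conversely, every fractional solution of a complete instance is decisive.

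We need a standard fact about zero sums (see [11]).

**Lemma 1** *Let $\Delta$ be a positive integer. A finite family of nonzero integers in $[-\Delta,\Delta]$ with sum zero can be partitioned into subfamilies, each with sum zero and at most $2\Delta$ members.*

**Proof:** It suffices to bound the size of a family with no nonempty proper zero-sum subfamily. Order its members by taking a positive one whenever the partial sum is at most 0, and a negative one otherwise. The partial sums stay in $\{-\Delta+1,\dots,\Delta\}$. By minimality, the nonempty partial sums are distinct. ∎

## 3 An integrality gap for complete instances

**Theorem 2** *There is a constant $c_0$ such that, for every integer $N\ge1$, there is a complete instance $A$ with $30N+20$ columns, $\mathrm{opt}_L(A)\le c_0N^2$ and $\mathrm{opt}(A)\ge112N^3$. Consequently, there is a constant $c>0$ such that, for every real $k\ge c_0$, some complete instance has $\mathrm{opt}_L(A)\le k$ and $\mathrm{opt}(A)\ge ck^{3/2}$.*

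### 3.1 Setup

We allow negative weights until Section 3.4. Let $M$ be the $6\times20$ matrix whose columns are the vectors in $\{-1,1\}^6$ with sum zero. Let $\mathbf s^1,\dots,\mathbf s^6$ be its rows, so that $\sum_\ell\mathbf s^\ell=\mathbf 0$.

**Lemma 3** *(a) If $t_1+\dots+t_6=0$, there is $\boldsymbol\eta\in\mathbb R^{20}$ with $\boldsymbol\eta\cdot\mathbf s^\ell=t_\ell$ for all $\ell$ and $\|\boldsymbol\eta\|_1\le\sum_\ell|t_\ell|$.*

*(b) There is $\boldsymbol\xi\in\mathbb Z^{20}$ such that the vectors in $\{-1,1\}^{20}$ orthogonal to $\boldsymbol\xi$ are exactly $\pm\mathbf s^1,\dots,\pm\mathbf s^6$.*

**Proof:** Each difference $\mathbf e_\ell-\mathbf e_{\ell'}$ of unit vectors is half the difference of two columns of $M$. Since $(t_1,\dots,t_6)=\sum_{\ell\le5}t_\ell(\mathbf e_\ell-\mathbf e_6)$, this gives (a).

For (b), suppose that $\sum_\ell\alpha_\ell\mathbf s^\ell\in\{-1,1\}^{20}$. The same observation shows that $\alpha_\ell-\alpha_{\ell'}\in\{-1,0,1\}$ for all $\ell,\ell'$. Subtracting a constant from all the $\alpha_\ell$ does not change the sum, so we may assume that they indicate a set $T\subseteq[6]$. Every column sums to $\pm1$ over $T$, so $|T|$ is odd and is not 3. Thus $|T|\in\{1,5\}$, and the sum is $\pm\mathbf s^\ell$ for some $\ell$.

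Every other sign vector therefore lies outside the row space of $M$, and is orthogonal only to a proper subspace of $\ker M$. Choose an integer vector $\boldsymbol\xi\in\ker M$ outside these finitely many subspaces. ∎

The instance has 20 *selector* voters and $10N$ *triples* of voters. Write a pattern as $\mathbf a=(\boldsymbol\sigma,\mathbf a^1,\dots,\mathbf a^{10N})$, with $\boldsymbol\sigma\in\{-1,1\}^{20}$ and $\mathbf a^t\in\{-1,1\}^3$. Put $\mathbf u(\mathbf a)=\sum_t\mathbf a^t\in\mathbb Z^3$. Define
$$\mathbf c=(1,\ 40N,\ -40N-1),$$
$$\mathbf f^1=\mathbf f^4=(-1,1,1),\qquad\mathbf f^2=\mathbf f^5=(1,-1,1),\qquad\mathbf f^3=\mathbf f^6=(1,1,-1).$$

We have $\sum_\ell\mathbf f^\ell=2\cdot\mathbf 1$ and $\mathbf c\cdot\mathbf 1=0$. So Lemma 3(a) provides $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_1=O(N^2)$ and $\boldsymbol\eta\cdot\mathbf s^\ell=-8N\,\mathbf c\cdot\mathbf f^\ell$ for all $\ell$. Let $\Lambda=\|\boldsymbol\eta\|_1+10N\|\mathbf c\|_1+1$, and define linear forms
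$$F(\mathbf a)=(\Lambda\boldsymbol\xi+\boldsymbol\eta)\cdot\boldsymbol\sigma+\mathbf c\cdot\mathbf u(\mathbf a),\qquad G(\mathbf a)=\frac{\mathbf 1\cdot\mathbf u(\mathbf a)}{2N}.$$
Let $\mathbf w$ be the coefficient vector of $16F+G$. Since $\boldsymbol\xi$ does not depend on $N$, we have $\|\mathbf w\|_1\le c_0N^2$ for a constant $c_0$.

Call $\mathbf a$ *tied* if $\boldsymbol\sigma=\mathbf s^\ell$ and $\mathbf u(\mathbf a)=8N\mathbf f^\ell+\kappa\mathbf 1$ for some $\ell$ and some integer $\kappa$.

### 3.2 Bounding $\mathrm{opt}_L$

**Lemma 4** *The vector $\mathbf w$ is decisive. Every tied pattern, and every pattern with $F(\mathbf a)\ge1$, is a row of $A(\mathbf w)$.*

**Proof:** Since $|G|\le15$ on all patterns, $F(\mathbf a)\ge1$ implies $\mathbf a\cdot\mathbf w\ge1$, and $F(\mathbf a)\le-1$ implies $\mathbf a\cdot\mathbf w\le-1$. If $\boldsymbol\sigma$ is none of the vectors $\pm\mathbf s^\ell$, then $|\boldsymbol\xi\cdot\boldsymbol\sigma|\ge1$, and $|F(\mathbf a)|\ge1$ by the choice of $\Lambda$.

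Up to negating $\mathbf a$, the remaining case is $\boldsymbol\sigma=\mathbf s^\ell$. The vector $\mathbf d=\mathbf u(\mathbf a)-8N\mathbf f^\ell$ has integer entries of absolute value at most $18N$, and
$$F(\mathbf a)=\mathbf c\cdot\mathbf d=(d_1-d_3)+40N(d_2-d_3).$$
This is an integer. Since $|d_1-d_3|\le36N$, it vanishes exactly when $d_1=d_2=d_3$, that is, when $\mathbf a$ is tied.

If $\mathbf a$ is tied, one coordinate of $\mathbf u(\mathbf a)$ equals $-8N+\kappa$, so $\kappa\ge-2N$. Therefore $\mathbf a\cdot\mathbf w=G(\mathbf a)=(8N+3\kappa)/(2N)\ge1$. ∎

### 3.3 Bounding $\mathrm{opt}$

**Lemma 5** *If $\mathbf z$ is an integer vector with $A(\mathbf w)\mathbf z\ge\mathbf 1$, then $\|\mathbf z\|_1\ge112N^3$ and $\|\mathbf z\|_\infty\ge5N^3$.*

**Proof:** Let $z^t_1,z^t_2,z^t_3$ be the weights of triple $t$, and let $y_t$ be their sum. For a set $T$ of $8N$ triples, define the pattern $\mathbf a(T,\ell,\pm)$ by
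$$\boldsymbol\sigma=\mathbf s^\ell,\qquad\mathbf a^t=\mathbf f^\ell\ \ (t\in T),\qquad\mathbf a^t=\pm\mathbf 1\ \ (t\notin T).$$
It is tied, with $\kappa=\pm2N$, and so it is a row.

Add the constraints for $\mathbf a(T,\ell,+)$ with $\ell=1,2,3$ and for $\mathbf a(T,\ell,-)$ with $\ell=4,5,6$. The selectors and the triples outside $T$ cancel, leaving
$$2\sum_{t\in T}y_t\ge6.$$
As this holds for every $T$, fewer than $8N$ triples have $y_t\le0$. By integrality, we can now fix $T$ so that $y_t\ge1$ for all $2N$ triples outside $T$. Put $\mathbf a^*=\mathbf a(T,2,+)$ and $D=\mathbf a^*\cdot\mathbf z$. Then
$$D=\mathbf a(T,2,-)\cdot\mathbf z+2\sum_{t\notin T}y_t>4N.$$

In $\mathbf a^*$, each triple of $T$ votes $(1,-1,1)$, and $F(\mathbf a^*)=0$. Flip the first vote of one triple $t\in T$. The result has $F=-2$, so its negation is a row. Hence $D-2z_1^t<0$ for every $t\in T$.

Now start again from $\mathbf a^*$. Flip the first votes of all triples in $T$, and the second vote of one triple $t\in T$. The result has $F=-16N+80N$, so it is a row. Hence
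$$2z_2^t>2\sum_{t'\in T}z_1^{t'}-D>(8N-1)D>28N^2.$$
Summing over $t\in T$ gives $\sum_{t\in T}z_2^t>112N^3$.

Finally, if $\boldsymbol\xi\cdot\boldsymbol\sigma\ge1$, then $F\ge1$ however the triples vote. So the 20 selectors have more total absolute weight than the triples, and one of them has absolute weight at least $5N^3$. ∎

### 3.4 Putting it together

**Proof (of Theorem 2):** Let $A=A(|\mathbf w|)$, with absolute values taken coordinatewise. By Lemma 4, $A$ is complete and $\mathrm{opt}_L(A)\le c_0N^2$. It is obtained from $A(\mathbf w)$ by negating some columns, so Lemma 5 gives $\mathrm{opt}(A)\ge112N^3$. For the last claim, take $N=\lfloor\sqrt{k/c_0}\rfloor$. ∎

## 4 Gaps for lift-and-project relaxations

In the unary 0/1 formulation of [12], each $x_j$ is a sum of $q$ binary variables. Its relaxation minimizes $\sum_{j,\ell}U_{j\ell}$ over
$$P=\{U\in[0,1]^{n\times q}:AU\mathbf 1\ge\mathbf 1\}.$$
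We use the following protection lemma. It combines Lemmas 8 and 12 of [12], the first of which comes from [6, 1].

**Lemma 6** *Suppose that $U\in P$ stays in $P$ whenever at most $r$ of its entries are replaced by arbitrary values in $\{0,1\}$. Then $U$ belongs to the level-$r$ semidefinite Lovász-Schrijver relaxation of $P$, and to its level-$r$ Sherali-Adams relaxation.*

**Theorem 7** *For every $r\ge0$ and $k\ge c_0(r+1)$, there is a complete instance $A$ with $\mathrm{opt}(A)\ge c\left(\frac{k}{r+1}\right)^{3/2}$ such that, for all $q\ge k$, both level-$r$ relaxations have value at most $k$.*

**Proof:** Apply Theorem 2 with $k/(r+1)$ in place of $k$, and let $\mathbf w$ be an optimal fractional solution. Set $U_{j\ell}=(r+1)w_j/q\le1$. Then $U$ has value at most $k$, and $AU\mathbf 1\ge(r+1)\mathbf 1$. Replacing one entry changes each coordinate of $AU\mathbf 1$ by at most 1, so Lemma 6 applies. ∎

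## 5 A matching upper bound

### 5.1 Statement of the rounding theorem

**Theorem 8** *There is a constant $C$ such that every complete instance satisfies $\mathrm{opt}(A)\le C\,\mathrm{opt}_L(A)^{3/2}$.*

We prove a stronger statement, which allows any threshold. Given weights $\mathbf w\ge\mathbf 0$, say that a set of voters $I$ *avoids* $\theta\in\mathbb R$ if $|w(S)-\theta|\ge1/2$ for all $S\subseteq I$.

**Theorem 9** *There is a constant $C$ with the following property. Let $\mathbf w\ge\mathbf 0$ and $h\ge1$. Suppose that $[n]$ avoids $\tau$ and that at most $h$ weights exceed $h$. Then there is $\mathbf z\in(\mathbb Z^+)^n$, with $z_i\le Chw_i$ for all $i$, such that $z(S)>z(T)$ whenever $w(S)>\tau>w(T)$.*

### 5.2 A periodicity lemma

The first step shows that a gap deep inside a set of subset sums forces the summands to be nearly proportional to small integers.

**Lemma 10** *Let $b\ge1$, and let $L$ be a set of voters with weights in $[1,b]$. Suppose that $L$ avoids some $\theta$ with $400b^2\le\theta\le w(L)-400b^2$. Then there are a nonempty $I\subseteq L$ with $|L\setminus I|\le384b$, and integers $1\le p_i\le3w_i$ for $i\in I$, such that*
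$$|p_jw_i-p_iw_j|\le1/8\qquad\text{for all }i,j\in I.\tag{1}$$

**Proof:** Let $\mu$ denote Lebesgue measure. For $K\subseteq L$, let $\Sigma(K)=\{w(S):S\subseteq K\}$ and
$$E(K)=\bigcup\left\{[x-\tfrac14,\ x'+\tfrac14]\ :\ x,x'\in\Sigma(K),\ 0\le x'-x<1\right\}.$$
In words, we fill the gaps of $\Sigma(K)$ that are shorter than 1, and then thicken by $1/4$. The components of $E(K)$, and the gaps between them, all have length at least $1/2$. For $i\in L\setminus K$,
$$E(K\cup\{i\})\supseteq E(K)\cup(E(K)+w_i).\tag{2}$$

*Step 1: a nearly invariant set.* Let $\Phi(K)$ be the maximum of $\mu(E(K)\cap J)$ over closed intervals $J$ of length $12b$. Thus $1/2\le\Phi(K)\le12b$. Starting from $K=\emptyset$, repeatedly add a voter of $L$ that increases $\Phi$ by more than $1/32$, until there is none. At the end, $|K|\le384b$ and $w(K)\le384b^2$. The set $I=L\setminus K$ is nonempty, because $w(L)\ge800b^2$.

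Write $E=E(K)$, and let $J$ attain $\Phi(K)$. Fix $i\in I$. By (2) and the stopping rule, $E\cup(E+w_i)$ has measure at most $\Phi(K)+1/32$ in each of the intervals $J$ and $J+w_i$. It follows that both $((E+w_i)\setminus E)\cap J$ and $((E-w_i)\setminus E)\cap J$ have measure at most $1/32$. Hence the set
$$Z_i=\{y:\ y\in J,\ y+w_i\in J,\ 1_E(y)\ne1_E(y+w_i)\}$$
satisfies
$$\mu(Z_i)\le1/16.\tag{3}$$

*Step 2: the components of $E$ are short.* For $R\subseteq I$, the point $\theta-w(R)$ is at distance at least $1/2$ from $\Sigma(K)$, so it is not in $E$. Let $R$ grow from $\emptyset$ to $I$, one voter at a time. This point moves left in steps of length at most $b$. It starts at $\theta\ge w(K)+1$ and ends at $\theta-w(L)+w(K)\le-1$. Since $E\subseteq[-1/4,w(K)+1/4]$, every component of $E$ has length at most $b$.

The properties of $(E,J)$ that we use from now on are preserved by translation and reflection. Since $\mu(E\cap J)\ge1/2$, we may assume that $J=[0,12b]$ and $\mu(E\cap[0,6b])\ge1/4$. For any $i\in I$, (3) then gives $y\in E\cap[0,6b]$ with $y+w_i\in E$. The component containing $y+w_i$ has its right endpoint $u_0$ in $[1,8b]$.

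By an *endpoint* we mean a left or right endpoint of a component of $E$. Let $u_0<u_1<\cdots$ list the endpoints from $u_0$ onward. Distinct endpoints are at least $1/2$ apart.

*Step 3: each weight shifts the endpoints by a fixed number of places.* Fix $i\in I$. Let $u$ be an endpoint, and let $t\in\{w_i,-w_i\}$. Suppose that both $u$ and $u+t$ lie in $[1/4,12b-1/4]$. We claim that the distance $\rho$ from $u+t$ to the nearest endpoint satisfies
$$\rho\ \le\ \mu\{s\in(-\tfrac14,\tfrac14):1_E(u+s)\ne1_E(u+t+s)\}\ \le\ 1/16.\tag{4}$$
The second inequality follows from (3). For the first, put $\rho'=\min\{\rho,1/4\}$. The function $s\mapsto1_E(u+t+s)$ is constant on $(-\rho',\rho')$. The function $s\mapsto1_E(u+s)$ takes one value on $(-\rho',0)$ and the other on $(0,\rho')$. So the measure in (4) is at least $\rho'$. This forces $\rho'\le1/16$, and hence $\rho'=\rho$.

For $u_\ell\le10b$, let $\phi(u_\ell)$ be the unique endpoint within $1/16$ of $u_\ell+w_i$. By the spacing of the endpoints, $\phi$ is strictly increasing.

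It also skips no endpoint. Suppose that an endpoint $v$ lay strictly between $\phi(u_\ell)$ and $\phi(u_{\ell+1})$. Then
$$u_\ell+\tfrac7{16}\le v-w_i\le u_{\ell+1}-\tfrac7{16}.$$
Applying (4) to $v$ with $t=-w_i$ would give an endpoint strictly between $u_\ell$ and $u_{\ell+1}$, which is impossible.

Thus there is an integer $p_i\ge1$ with $\phi(u_\ell)=u_{\ell+p_i}$ whenever $u_\ell\le10b$. From $p_i/2\le u_{p_i}-u_0\le w_i+1/16$, we get $p_i\le3w_i$ and $u_{p_i}\le10b$. The intervals $(u_\ell-1/4,u_\ell+1/4)$ are disjoint, so summing the first inequality of (4) gives
$$\sum_{\ell\,:\,u_\ell\le10b}|u_{\ell+p_i}-u_\ell-w_i|\le\mu(Z_i)\le1/16.\tag{5}$$

*Step 4: comparing two weights.* For $i,j\in I$, the quantity
$$\sum_{0\le\ell<p_j}(u_{\ell+p_i}-u_\ell)=\sum_{0\le\ell<p_i+p_j}u_\ell-\sum_{0\le\ell<p_i}u_\ell-\sum_{0\le\ell<p_j}u_\ell$$
is within $1/16$ of $p_jw_i$, by (5). It is symmetric in $i$ and $j$, so it is also within $1/16$ of $p_iw_j$. This proves (1). ∎

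### 5.3 A straightening lemma

The errors allowed by (1) might seem to accumulate over a large coalition. The next lemma shows that they can nevertheless be removed, at all avoided thresholds simultaneously.

**Lemma 11** *Let $I$ be nonempty, let the positive integers $p_i$, $i\in I$, satisfy (1), and put $g=w(I)/p(I)$. Then $|gp_i-w_i|\le1/8$ for all $i\in I$. Moreover, if $I$ avoids $\theta$ and $S\subseteq I$, then $g\,p(S)$ is on the same side of $\theta$ as $w(S)$, at distance at least $1/4$.*

**Proof:** The first claim follows from
$$gp_i-w_i=\frac1{p(I)}\sum_{j\in I}(p_iw_j-p_jw_i).$$

Choose $j$ so that $\Delta=p_j$ is largest. By (1), $|w_i-p_iw_j/\Delta|\le1/(8\Delta)$ for all $i\in I$. Consequently, for $\mathbf d\in[-1,1]^I$,
$$\mathbf p\cdot\mathbf d=0\ \text{ and }\ |\mathrm{supp}(\mathbf d)|\le2\Delta\quad\Longrightarrow\quad|\mathbf w\cdot\mathbf d|\le1/4.\tag{6}$$

Suppose that $w(S)<\theta$. Let $\mathbf y$ be a vertex of
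$$\{\mathbf y\in[0,1]^I:\mathbf p\cdot\mathbf y=p(S)\}$$
that maximizes $\mathbf w\cdot\mathbf y$. This polytope contains the constant vector with entries $p(S)/p(I)$, so $\mathbf w\cdot\mathbf y\ge g\,p(S)$. At most one coordinate of $\mathbf y$ is fractional, and therefore every $p_iy_i$ is an integer.

Among the sets $T\subseteq I$ with $p(T)=p(S)$ and $w(T)<\theta$, choose one for which $\mathbf d=\mathbf y-\mathbf 1_T$ has smallest support. We claim that this support has size at most $2\Delta$.

Otherwise, apply Lemma 1 to the nonzero integers $p_id_i$. It splits the support into at least two zero-sum parts, each of size at most $2\Delta$. One part contains no fractional coordinate of $\mathbf y$. Changing $\mathbf 1_T$ to agree with $\mathbf y$ on that part gives a set $T'$ with $p(T')=p(S)$. By (6) and avoidance, $w(T')\le w(T)+1/4\le\theta-1/4$. This contradicts the choice of $T$.

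So (6) applies to $\mathbf d$ itself, and
$$g\,p(S)\le\mathbf w\cdot\mathbf y\le w(T)+1/4\le\theta-1/4.$$
If $w(S)>\theta$, use a minimizing vertex and reverse the inequalities. ∎

### 5.4 Putting it together

**Proof (of Theorem 9):** Call $S$ *winning* if $w(S)>\tau$, and *losing* otherwise. A voter of weight less than 1 can never change the status of a set. We give such voters $z_i=0$ and delete them, so that all $w_i\ge1$. At the cost of doubling $C$, we assume that $h$ is a power of two.

*Choosing a scale.* Let $L_\beta=\{i:w_i\le\beta\}$. Call $\beta\in\{1,2,4,\dots,h\}$ *deep* if some $R\subseteq[n]\setminus L_\beta$ satisfies
$$400\beta^2\le\tau-w(R)\le w(L_\beta)-400\beta^2.$$

If there is a deep scale, let $b$ be the largest one, with witness $R$. Since $L_b$ avoids $\tau-w(R)$, Lemma 10 gives $I\subseteq L_b$ and integers $p_i$. Put $g=w(I)/p(I)$, and note that $g\ge1/3$. If there is no deep scale, put $b=1/2$, $I=L_b=\emptyset$ and $g=1$.

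Define $w'_i=gp_i$ for $i\in I$, and $w'_i=w_i$ otherwise. For any $S\subseteq[n]$, the set $I$ avoids $\tau-w(S\setminus I)$. Lemma 11, applied to $S\cap I$, therefore gives
$$w'(S)\ge\tau+\tfrac14\ \text{ if $S$ is winning},\qquad w'(S)\le\tau-\tfrac14\ \text{ if $S$ is losing}.\tag{7}$$
It also gives $w'_i\le\frac98w_i$. Both statements are trivial when $I=\emptyset$.

*Rounding.* Since $g\ge1/3$, we can choose $\lambda\in[8000h,8000h+3]$ so that $\lambda g$ is an integer. We obtain $\mathbf z=\lambda\mathbf w'+\mathbf e\in(\mathbb Z^+)^n$, with all $|e_i|<1$, as follows.

- On $I$, the entries of $\lambda\mathbf w'$ are already integers, and $e_i=0$.
- On $L_b\setminus I$, and on the voters of weight greater than $h$, round down. There are at most $385h$ such voters.
- For each power of two $\beta$ with $b<\beta\le h$, let $B_\beta=L_\beta\setminus L_{\beta/2}$. Round the entries of this block so that $|e(B_\beta)|<1$. This can be done by rounding their prefix sums down and taking differences.

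*Bounding the error.* Let $S$ be an inclusion-minimal winning set or an inclusion-maximal losing set. We claim that, for each block,
$$|e(S\cap B_\beta)|\le800\beta+3.\tag{8}$$
This is clear if $S$ contains all or none of $B_\beta$. Otherwise, adding or removing some voter of $B_\beta$ changes the status of $S$, so $|w(S)-\tau|\le\beta$.

The scale $\beta$ is not deep. Taking $R=S\setminus L_\beta$ in the definition, we find that one of $w(S\cap L_\beta)$ and $w(L_\beta\setminus S)$ is at most $400\beta^2+\beta$. Weights in $B_\beta$ exceed $\beta/2$, so one of $S\cap B_\beta$ and $B_\beta\setminus S$ has at most $800\beta+2$ elements. Together with $|e(B_\beta)|<1$, this proves (8).

The scales sum to less than $2h$, so
$$|e(S)|\le385h+803\cdot2h<2000h\le\lambda/4.$$
By (7), $z(S)>\lambda\tau$ for minimal winning sets, and $z(S)<\lambda\tau$ for maximal losing sets. Since $\mathbf z\ge\mathbf 0$, the same inequalities hold for all winning and losing sets, respectively. Finally, $z_i\le\frac98\lambda w_i+1\le10^4hw_i$. ∎

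**Proof (of Theorem 8):** Let $\mathbf w$ be an optimal fractional solution, of value $k\ge1$. If $S$ is the set of positive coordinates of a pattern $\mathbf a$, then $\mathbf a\cdot\mathbf w=2(w(S)-k/2)$. As $\mathbf w$ is decisive, $[n]$ avoids $k/2$.

At most $\sqrt k$ weights exceed $\sqrt k$, so Theorem 9 applies with $h=\sqrt k$. It gives $\mathbf z$ with $\|\mathbf z\|_1\le Ck^{3/2}$. If $\mathbf a$ is a row, then $w(S)>k/2>w([n]\setminus S)$. Hence $\mathbf a\cdot\mathbf z=z(S)-z([n]\setminus S)$ is a positive integer. ∎

The same argument with $h=B$ bounds the largest weight, independently of the number of voters.

**Corollary 12** *If a complete instance has a fractional solution with all weights at most $B$, then it has an integer solution with all weights at most $CB^2$.*

We have not determined the exponent for the largest weight. Lemma 5 and Corollary 12 place it between $3/2$ and $2$.

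## 6 An algorithm for exact compression

A complete instance has exponentially many rows, so we take the input to be the ensemble that is to be compressed.

**Theorem 13** *Given a decisive $\mathbf v\in(\mathbb Z^+)^n$ in binary, let $k=\mathrm{opt}_L(A(\mathbf v))$. An integer solution of $A(\mathbf v)$ of value $O(k^{3/2})$ can be found in time $\mathrm{poly}(n,\log\|\mathbf v\|_1,k)$.*

**Proof:** Let $\mathbf y$ be an integer vector and $\mathbf x$ a rational vector. For each attainable value of $\mathbf a\cdot\mathbf y$, the knapsack dynamic program finds patterns that minimize and maximize $\mathbf a\cdot\mathbf x$. Its running time is polynomial in $n$, $\|\mathbf y\|_1$ and the bit length of $\mathbf x$.

First run the perceptron algorithm [14]. Start from $\mathbf y=\mathbf 0$, and add a row $\mathbf a$ to $\mathbf y$ as long as some row has $\mathbf a\cdot\mathbf y\le0$. The dynamic program with $\mathbf x=\mathbf v$ finds such a row if there is one. Let $\mathbf w$ be an optimal fractional solution. After $t$ updates,
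$$t\le\mathbf y\cdot\mathbf w\le\|\mathbf y\|_2\,k\le\sqrt{tn}\,k,$$
so there are at most $nk^2$ updates. At the end, $\|\mathbf y\|_1\le n^2k^2$, and the rows are exactly the patterns with $\mathbf a\cdot\mathbf y>0$.

With this $\mathbf y$, the dynamic program is an exact separation oracle for the relaxation, as in the least-core algorithm of [3]. The ellipsoid method [7] therefore finds an optimal $\mathbf w$ of polynomial bit length.

It remains to carry out the proof of Theorem 9 with $h=\lceil\sqrt k\rceil$. Each set $E(K)$ has $O(k)$ components. The set $E(K\cup\{i\})$ is obtained from $E(K)\cup(E(K)+w_i)$ by filling the gaps shorter than $1/2$. The value $\Phi(K)$ is the maximum of a piecewise linear function with $O(k)$ pieces. So, once $b$ is known, $I$, the $p_i$ and $\mathbf z$ can be computed in the stated time.

To avoid testing which scales are deep, try all $O(1+\log k)$ values of $b$, including $1/2$. Abandon any run in which a step cannot be carried out. Test the remaining outputs with the separation oracle, and return the cheapest feasible one. ∎
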